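\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\bs A}\newcommand{\bB}{\bs B}\newcommand{\bC}{\bs C}
\newcommand{\bD}{\bs D}\newcommand{\bG}{\bs G}\newcommand{\bH}{\bs H}
\newcommand{\bI}{\bs I}\newcommand{\bL}{\bs L}\newcommand{\bM}{\bs M}
\newcommand{\bN}{\bs N}\newcommand{\bS}{\bs S}\newcommand{\bT}{\bs T}
\newcommand{\bU}{\bs U}\newcommand{\bV}{\bs V}\newcommand{\bW}{\bs W}
\newcommand{\bX}{\bs X}\newcommand{\bY}{\bs Y}\newcommand{\bZ}{\bs Z}
\newcommand{\bSig}{\bs\Sigma}\newcommand{\bTh}{\bs\Theta}
\newcommand{\bu}{\bs u}\newcommand{\bv}{\bs v}\newcommand{\bh}{\bs h}
\newcommand{\be}{\bs e}\newcommand{\bk}{\bs k}\newcommand{\bd}{\bs d}
\newcommand{\Q}{\mathcal Q}\newcommand{\NW}{\mathcal{NW}}
\newcommand{\R}{\mathbb R}\newcommand{\eqd}{\stackrel{(d)}{=}}
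\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\vvec}{vec}
\DeclareMathOperator{\var}{var}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dir}{Dir}\DeclareMathOperator{\Be}{Beta}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On Elliptical Wishart distributions\\ with matrix-valued degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After whitening, an Elliptical Wishart matrix is the product of a random scale and an independent Normalized Wishart matrix.
Ayadi, Bouchard and Pascal proved this stochastic representation for an integer number of degrees of freedom.
We extend it to degrees of freedom given by a symmetric $p\times p$ matrix $\bN$, so that a direction $\bu$ carries $\bu^\top\bN\bu$ of them, and we prove a converse.
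For $p\ge3$, a non-degenerate positive semidefinite random matrix has independent trace and shape on every subspace if and only if it admits the extended representation.
The admissible $\bN$ are exactly the positive integer multiples of $\bI_p$ and the matrices $\bN\succeq(p-1)\bI_p$.
No density, moment or rotation invariance is assumed.
We also determine which families of hyperplanes suffice for the converse.
Finally, we compute moments of all orders and give a necessary and sufficient condition for the existence of inverse moments.
\end{abstract}

\noindent\textbf{Keywords:} Covariance matrices $\cdot$ Elliptical Wishart $\cdot$ Normalized Wishart $\cdot$ Stochastic representation $\cdot$ Gindikin set $\cdot$ Size and shape.

\section{Introduction}\label{sec:intro}

The Wishart distribution is the reference model for a random covariance matrix.
It ties the fluctuations of the overall scale to the sample size, which is often too restrictive.
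Elliptical Wishart distributions remove this constraint by replacing the Gaussian data matrix with an elliptical one.
Their densities and eigenvalues are studied in~\cite{bekker,diaz}, and their use in estimation and classification in~\cite{abp2}.

The central structural result on this family is the stochastic representation of Ayadi, Bouchard and Pascal~\cite[Theorem~1]{abp}.
It writes the whitened matrix as its trace times an independent trace-one matrix, whose law depends only on the dimension $p$ and on the integer number $n$ of degrees of freedom.
Applied to linear combinations of the channels, it gives the same independence on every subspace of $\R^p$.

We ask how far this representation extends.
Since it holds in every orthonormal basis, one might expect it to force rotation invariance, leaving only the classical freedom of taking $n$ real.
This is not so: the number of degrees of freedom may vary with the direction.
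It must then be a quadratic form, and it must be at least $p-1$ everywhere.
Our contributions are the following:
\begin{itemize}
\item Extending the stochastic representation to matrix-valued degrees of freedom, and proving that for $p\ge3$ it is equivalent to the independence of trace and shape on all subspaces (Theorem~\ref{thm:main}). This is the main result, and it contains the theorem of~\cite{abp}.
\item Finding all admissible matrices of degrees of freedom (Proposition~\ref{prop:domain}).
\item Showing that the independence assumptions are sharp (Proposition~\ref{prop:sharp}).
\item Computing moments of any order, and deciding exactly when inverse moments exist (Propositions~\ref{prop:moments} and~\ref{prop:inverse}).
\end{itemize}

\begin{remark}
Two ingredients are not ours.
Wishart-type laws with a matrix parameter $\bN\succeq(p-1)\bI_p$ already occur as time marginals of the affine diffusions of Cuchiero, Filipovi\'c, Mayerhofer and Teichmann~\cite{cfmt}.
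The vector analogue of our converse is the characterization of the Dirichlet law by Darroch and Ratcliff~\cite{dr} and Fabius~\cite{fabius}.
To our knowledge, the matrix characterization and the exclusion of all other non-scalar parameters are new.
\end{remark}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:back} reviews earlier results.
Section~\ref{sec:main} establishes the representation and its converse.
Section~\ref{sec:stat} derives statistical properties, and Section~\ref{sec:concl} concludes.
The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $p\ge2$.
We write $\mathcal S_p$, $\mathcal S_p^+$ and $\mathcal S_p^{++}$ for the real symmetric, positive semidefinite and positive definite $p\times p$ matrices, and $\bA\succeq\bB$ when $\bA-\bB\in\mathcal S_p^+$.
The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ stand for the determinant, the spectral norm and the Euclidean (Frobenius) norm.
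The logarithm of a matrix in $\mathcal S_p^{++}$ is defined spectrally, and $\bs K_{p,p}$ is the commutation matrix.
The unit spheres of $\R^p$ and $\R^{p\times n}$ are $\mathcal C_p$ and $\mathcal C_{p,n}$, and $\sigma$ is the uniform probability on $\mathcal C_p$.
The group of orthogonal matrices $\bH=(\bh_1,\dots,\bh_p)$ is $\mathcal O_p$.
We set $(a)_k=a(a+1)\cdots(a+k-1)$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

A set $\mathcal U\subset\mathcal C_p$ is \emph{Zariski-dense} if no nonzero homogeneous polynomial vanishes on it.
Any set of positive $\sigma$-measure is Zariski-dense, and so is any dense subset of an open cap.

\subsection{Powers, size and shape}

\begin{definition}[Powers, size and shape]
Let $\bS$ be a random matrix in $\mathcal S_p^+$.
Its \emph{powers} in the basis $\bH\in\mathcal O_p$ are the entries of $\bd_{\bH}(\bS)=(\bh_j^\top\bS\bh_j)_{1\le j\le p}$.
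It is \emph{non-degenerate} if $P(\bu^\top\bS\bu>0)=1$ for each $\bu\in\mathcal C_p$ and $\bS/\tr(\bS)$ is not almost surely constant.
In that case, let the columns of $\bB$ be an orthonormal basis of a subspace $\mathcal E\ne\{\bs0\}$.
The \emph{size} and the \emph{shape} of $\bS$ on $\mathcal E$ are
\[
\tr(\bB^\top\bS\bB)\qquad\text{and}\qquad \bB^\top\bS\bB/\tr(\bB^\top\bS\bB).
\]
We say that $\bS$ \emph{splits on} $\mathcal E$ if they are independent.
\end{definition}

Splitting does not depend on the choice of $\bB$.
A non-degenerate matrix may be singular.
The terms size and shape follow Mosimann~\cite{mosimann}.
We use the Cram\'er--Wold device in the following form.

\begin{lemma}\label{lem:cw}
The laws of the vectors $\bd_{\bH}(\bS)$, $\bH\in\mathcal O_p$, determine the law of $\bS$.
A random vector that is independent of each $\bd_{\bH}(\bS)$ is independent of $\bS$.
\end{lemma}
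\begin{proof}
Any $\bZ\in\mathcal S_p$ can be written $\bH\diag(\bs z)\bH^\top$, and then $\tr(\bZ\bS)=\bs z^\top\bd_{\bH}(\bS)$.
Both claims follow by taking characteristic functions.
\end{proof}

\subsection{Dirichlet and Liouville distributions}\label{subsec:dir}

Let $g_j\sim\chi^2_{n_j}$ be independent, with real $n_j>0$.
Their sum is $\chi^2_{n_1+\dots+n_p}$ and is independent of the proportions $(g_j/\sum_ig_i)_j$.
These proportions follow the Dirichlet law $\Dir(n_1/2,\dots,n_p/2)$.
For $\bs\delta\sim\Dir(\bs a)$ and $c=\sum_ja_j$, one has $\delta_j\sim\Be(a_j,c-a_j)$ and
\begin{equation}\label{eq:dirmom}
E\Big[\prod_j\delta_j^{k_j}\Big]=\frac{\prod_j(a_j)_{k_j}}{(c)_{k_1+\dots+k_p}}.
\end{equation}
A random vector is \emph{Liouville} if it is the product of a positive random scalar and an independent Dirichlet vector~\cite{fkn}.
The law of the scalar is arbitrary.

\section{Background: Elliptical Wishart distributions and degrees of freedom}\label{sec:back}

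\subsection{Elliptical Wishart distribution}

Let $n\ge p$ be an integer and let $\bSig\in\mathcal S_p^{++}$.
The Elliptical Wishart distribution $\mathcal{EW}(n,\bSig,h_{np})$ is the law of $\bS=\bX\bX^\top$, where $\bX\in\R^{p\times n}$ has density $|\bSig|^{-n/2}h_{np}(\tr(\bSig^{-1}\bX\bX^\top))$.
Theorem~1 of~\cite{abp} states that
\begin{equation}\label{eq:old}
\bS\eqd\Q\,\bSig^{1/2}\bU\bU^\top\bSig^{1/2},
\end{equation}
where $\bU$ is uniform on $\mathcal C_{p,n}$, and $\Q$ is independent of $\bU$ with density $\frac{\pi^{np/2}}{\Gamma(np/2)}h_{np}(t)t^{np/2-1}$.
The law of $\bU\bU^\top$ is called Normalized Wishart.
Its complex version is the induced measure of quantum information~\cite{zs}, for which a representation by Dirichlet mixtures is given in~\cite{kirby}.
All these normalized laws are rotation invariant.

\subsection{Admissible degrees of freedom}

By Gindikin's theorem~\cite{gindikin}, a Wishart law with a real parameter $n>0$ exists exactly when $n$ is an integer or $n\ge p-1$.
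Shanbhag~\cite{shanbhag} gave a proof based on expected minors.
The noncentral problem, still with a scalar $n$, is solved in~\cite{gmm}.

A matrix parameter appears in the theory of affine diffusions.
Let $\bG_t$ be a $p\times p$ matrix of independent standard Brownian motions.
We use the following result of~\cite{cfmt}, as stated in~\cite[Theorem~1]{aa}: if $\bN\succeq(p-1)\bI_p$, then
\begin{equation}\label{eq:sde}
d\bW_t=\bN\,dt+\bW_t^{1/2}\,d\bG_t+d\bG_t^\top\,\bW_t^{1/2},\qquad\bW_0=\bs0,
\end{equation}
has a weak solution with values in $\mathcal S_p^+$.
The condition on $\bN$ is also necessary for a process that can start from \emph{every} point of $\mathcal S_p^+$~\cite{cfmt}.
This does not settle the existence of a single law, as the integers $n<p-1$ show.

\subsection{Characterizations by independence}

Olkin and Rubin~\cite{olkin} and Letac and Massam~\cite{lm} characterize the Wishart distribution through two independent matrices.
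Geiger and Heckerman~\cite{gh} use one matrix and its Schur complements.
Such matrix-variate results often require smooth densities; see the discussion in~\cite{lpw}.
They single out the Wishart law itself, and so do not describe the range of~\eqref{eq:old}.

\section{Stochastic representation with matrix-valued degrees of freedom}\label{sec:main}

We first introduce the laws that replace the law of $\bU\bU^\top$.

\begin{definition}[Matrix-valued degrees of freedom]\label{def:W}
For $\bN,\bY\in\mathcal S_p^{++}$, let $F_{\bN}(\bY)=\exp(-\frac12\tr(\bN\log\bY))$.
A random matrix $\bW\in\mathcal S_p^+$ follows $\mathcal W(\bN)$ if
\begin{equation}\label{eq:laplace}
E[e^{-\tr(\bZ\bW)}]=F_{\bN}(\bI_p+2\bZ),\qquad\bZ\in\mathcal S_p^+.
\end{equation}
When such a matrix exists, $\NW(\bN)$ denotes the law of $\bW/\tr(\bW)$. We also set
\[
\mathcal G_p=\{n\bI_p:\ n=1,2,\dots\}\ \cup\ \{\bN\in\mathcal S_p:\ \bN\succeq(p-1)\bI_p\}.
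\]
\end{definition}

\begin{theorem}[Stochastic representation and its converse]\label{thm:main}
Let $\bS\in\mathcal S_p^+$ be a non-degenerate random matrix, let $\bSig\in\mathcal S_p^{++}$, and put $\bS_0=\bSig^{-1/2}\bS\bSig^{-1/2}$.
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $\bH\in\mathcal O_p$, the vector $\bd_{\bH}(\bS_0)$ is Liouville, with parameters that may depend on $\bH$ in any way.
\item There exist $\bN\in\mathcal G_p$ and independent $\Q>0$ and $\bV\sim\NW(\bN)$ such that
\begin{equation}\label{eq:new}
\bS\eqd\Q\,\bSig^{1/2}\bV\bSig^{1/2}.
\end{equation}
\end{enumerate}
If $p\ge3$, they are also equivalent to each of the following.
\begin{enumerate}[label=(\roman*),start=3]
\item $\bS_0$ splits on every nonzero subspace of $\R^p$.
\item $\bS_0$ splits on $\R^p$ and on the hyperplanes $\bu^\perp$, for $\bu$ in some Zariski-dense set $\mathcal U$.
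\end{enumerate}
Every $\bN\in\mathcal G_p$ and every law of $\Q$ on $(0,\infty)$ can occur in~\eqref{eq:new}.
The law of $\bS$ determines $\bN$, and it determines $\bSig$ up to a positive factor.
\end{theorem}

\begin{proof}
We use Propositions~\ref{prop:domain}--\ref{prop:split}, which are proved below without appeal to the theorem.
Put $\Q=\tr(\bS_0)$ and $\bV=\bS_0/\Q$.
Statement (ii) says exactly that these are independent and that $\bV\sim\NW(\bN)$.

Under (i), each $\bd_{\bH}(\bV)$ is Dirichlet and independent of $\Q$.
Lemma~\ref{lem:cw} shows that $\Q$ and $\bV$ are independent, and Proposition~\ref{prop:dirichlet} gives (ii).
Conversely, (ii) implies (i) by point~1 of Proposition~\ref{prop:nw}.

Under (ii), let $T$ and $\bTh$ be the size and shape of $\bV$ on a subspace.
By point~2 of Proposition~\ref{prop:nw}, the variables $\Q$, $T$ and $\bTh$ are mutually independent.
The size and shape of $\bS_0$ are $\Q T$ and $\bTh$, so (iii) holds.
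Clearly (iii) implies (iv).
For $p\ge3$, (iv) implies (i) by Proposition~\ref{prop:split}.

Every $\bN\in\mathcal G_p$ occurs by Proposition~\ref{prop:domain}, and the resulting $\bS$ is non-degenerate because $\bu^\top\bV\bu$ is a Beta variable.

For uniqueness we follow an argument of~\cite{mosimann}.
Suppose that (ii) also holds with a center $\bSig'$.
The corresponding scale is $\Q'=\Q\tr(\bA\bV)$, with $\bA=\bSig^{1/2}\bSig'^{-1}\bSig^{1/2}$.
It is independent of $\bS/\tr(\bS)$, hence of $\bV$.
Thus $\Q\tr(\bA\bV_0)\eqd\Q'$ for almost every value $\bV_0$ of $\bV$.
No probability on $(0,\infty)$ is invariant under a nontrivial dilation, so $\tr(\bA\bV)$ is almost surely constant.
In an eigenbasis of $\bA$, this is a linear combination of Dirichlet coordinates.
It is constant only if all eigenvalues of $\bA$ are equal.
Hence $\bSig'$ is proportional to $\bSig$, both centers give the same $\bV$, and Proposition~\ref{prop:nw} identifies $\bN$.
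\end{proof}

\begin{remark}[Comparison with~\cite{abp}]
Let $\bS=\bX\bX^\top\sim\mathcal{EW}(n,\bSig,h_{np})$.
The powers of $\bS_0$ are the squared row norms of $\bH^\top\bSig^{-1/2}\bX$.
By polar coordinates in each row, they have density proportional to $h_{np}(\sum_jx_j)\prod_jx_j^{n/2-1}$.
So (i) holds with all Dirichlet parameters equal to $n/2$, and $\Q$ has the density given after~\eqref{eq:old}.
Then $\bN=n\bI_p$, and~\eqref{eq:new} is~\eqref{eq:old}.

The extension is strict.
By uniqueness, a non-scalar $\bN$, such as $\diag(2,2,3)$ for $p=3$, gives a law that no choice of center, scale and real scalar $n$ can reproduce.
\end{remark}

\subsection{Normalized Wishart distribution}\label{subsec:nw}

For $\bZ=\bH\diag(\bs z)\bH^\top$, the right-hand side of~\eqref{eq:laplace} equals $\prod_j(1+2z_j)^{-\bh_j^\top\bN\bh_j/2}$.
Therefore
\begin{equation}\label{eq:chi}
\bW\sim\mathcal W(\bN)\iff\text{for all }\bH\in\mathcal O_p,\text{ the }\bh_j^\top\bW\bh_j\text{ are independent with laws }\chi^2_{\bh_j^\top\bN\bh_j}.
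\end{equation}
In particular, \eqref{eq:laplace} then holds whenever $\bI_p+2\bZ\in\mathcal S_p^{++}$.
The first question is when these prescriptions, one for each basis, are compatible.

\begin{proposition}[Admissible degrees of freedom]\label{prop:domain}
Let $\bN\in\mathcal S_p^{++}$.
The law $\mathcal W(\bN)$ exists if and only if $\bN\in\mathcal G_p$.
For $\bN=n\bI_p$ with $n$ an integer, it is the usual Wishart law, and $\NW(\bN)$ is the law of $\bU\bU^\top$.
For $\bN\succeq(p-1)\bI_p$, it is the law of $\bW_1$ in~\eqref{eq:sde}.
\end{proposition}
\begin{proof}
Existence follows from It\^o's formula.
For necessity, we apply exponential tilts at widely separated scales, under which the matrix logarithm becomes asymptotically diagonal.
The expected minors then factorize.
See Appendix~\ref{app:nw}.
\end{proof}

\begin{proposition}[Powers and subspaces]\label{prop:nw}
Let $\bV\sim\NW(\bN)$. Then:
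\begin{enumerate}
\item $\bd_{\bH}(\bV)\sim\Dir(\bd_{\bH}(\bN)/2)$ for every $\bH\in\mathcal O_p$. In particular, the first two moments of $\bV$ determine $\bN$.
\item $\bV$ splits on every nonzero subspace. On a subspace of dimension at least $2$ with orthonormal basis $\bB$, its shape follows $\NW(\bB^\top\bN\bB)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\bV=\bW/\tr(\bW)$.
Point~1 follows from~\eqref{eq:chi} and Section~\ref{subsec:dir}, since two moments determine the parameters of a Beta law.

For point~2, let $\bB$ have $k\ge2$ columns (the case $k=1$ is trivial), and let $\bTh$ be the shape.
Given $\bH'\in\mathcal O_k$, complete $\bB\bH'$ into a basis $\bH\in\mathcal O_p$.
The first $k$ powers of $\bW$ in $\bH$ form $\bd_{\bH'}(\bB^\top\bW\bB)$.
Hence $\bB^\top\bW\bB\sim\mathcal W(\bB^\top\bN\bB)$ by~\eqref{eq:chi}.
Moreover, their proportions $\bd_{\bH'}(\bTh)$ are independent of the pair $(\tr(\bB^\top\bW\bB),\tr(\bW))$.
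By Lemma~\ref{lem:cw}, so is $\bTh$, and the size of $\bV$ is a function of this pair.
\end{proof}

\begin{proposition}[Dirichlet powers]\label{prop:dirichlet}
Let $\bV\in\mathcal S_p^+$ be random, with $\bd_{\bH}(\bV)$ Dirichlet for every $\bH\in\mathcal O_p$.
Then $\bV\sim\NW(\bN)$ for some $\bN\in\mathcal G_p$.
\end{proposition}
\begin{proof}
For $\bu\in\mathcal C_p$, write the law of $\bu^\top\bV\bu$ as $\Be(a(\bu),c(\bu)-a(\bu))$.
The Dirichlet parameters in a basis $\bH$ are the $a(\bh_j)$, and their sum equals each $c(\bh_j)$.
Thus $c(\bu)=c(\bv)$ whenever $\bu\perp\bv$.
For $p\ge3$, any two vectors have a common orthogonal vector, so $c$ is constant.
The same is true for $p=2$, by Lemma~\ref{lem:two} in Appendix~\ref{app:nw}.

Put $\bN=2c\,E[\bV]$, so that $\bu^\top\bN\bu=2a(\bu)>0$.
Multiply $\bV$ by an independent $\chi^2_{2c}$ variable.
By Section~\ref{subsec:dir} and~\eqref{eq:chi}, the product follows $\mathcal W(\bN)$.
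Hence $\bV\sim\NW(\bN)$, and $\bN\in\mathcal G_p$ by Proposition~\ref{prop:domain}.
\end{proof}

\subsection{Independence of size and shape}\label{subsec:split}

Statement (iv) names no distribution.
The next result shows that it nevertheless forces Dirichlet laws.

\begin{proposition}[From splitting to Liouville powers]\label{prop:split}
For $p\ge3$, statement (iv) of Theorem~\ref{thm:main} implies statement (i).
\end{proposition}
\begin{proof}
We remove the scale by analytic continuation, and pass from $\mathcal U$ to all directions through polynomial identities.
We then apply the vector characterization of~\cite{dr,fabius} in each basis.
See Appendix~\ref{app:split}.
\end{proof}

For $p=2$, statement (iii) puts no constraint on $\bV$, so the restriction $p\ge3$ is needed.
Both parts of (iv) are needed as well.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $p\ge3$ and $\bSig=\bI_p$.
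In each case below, some random matrix with a density on $\mathcal S_p^{++}$ has the stated property but does not satisfy (ii).
\begin{enumerate}
\item For a given $\mathcal U\subset\mathcal C_p$ that is not Zariski-dense, it splits on $\R^p$, on $\bu^\perp$ for all $\bu\in\mathcal U$, and on all nonzero subspaces of dimension at most $p-2$.
\item It splits on all nonzero subspaces other than $\R^p$.
\end{enumerate}
\end{proposition}
\begin{proof}
We perturb a Wishart-type density without changing the relevant marginals. See Appendix~\ref{app:split}.
\end{proof}

\section{Statistical properties}\label{sec:stat}

In this section, $\bS$ has the representation~\eqref{eq:new}.
We set $\nu=\tr(\bN)$, $\bM=\bSig^{1/2}\bN\bSig^{1/2}$ and $m_k=E[\Q^k]$.

\subsection{Elliptical Wishart distribution}

\begin{proposition}[Moments]\label{prop:moments}
Let $k\ge1$ be an integer with $m_k<\infty$.
Let $\bZ_1,\dots,\bZ_k\in\mathcal S_p$ and $\bA_j=\bSig^{1/2}\bZ_j\bSig^{1/2}$. Then
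\begin{equation}\label{eq:moments}
E\Big[\prod_{j=1}^k\tr(\bZ_j\bS)\Big]=\frac{m_k}{2^k(\nu/2)_k}\sum_{\pi}\ \prod_{(j_1,\dots,j_l)\in\pi}\frac{2^{l-1}}{l}\tr(\bN\bA_{j_1}\cdots\bA_{j_l}),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ into blocks, each block carrying a linear order.
In particular, when $m_1$, respectively $m_2$, is finite,
\begin{align*}
E[\bS]&=\frac{m_1}{\nu}\bM,\\
\var[\bS]&=\frac b2(\bI_{p^2}+\bs K_{p,p})(\bM\otimes\bSig+\bSig\otimes\bM)+\Big(b-\frac{m_1^2}{\nu^2}\Big)\vvec(\bM)\vvec(\bM)^\top,
\end{align*}
with $b=m_2/(\nu(\nu+2))$.
\end{proposition}
\begin{proof}
Let $\bW\sim\mathcal W(\bN)$ and $\bA=\sum_jx_j\bA_j$ with small $x_j$.
By~\eqref{eq:chi},
\[
E[e^{\tr(\bA\bW)}]=F_{\bN}(\bI_p-2\bA)=\exp\Big(\sum_{l\ge1}\frac{2^{l-1}}l\tr(\bN\bA^l)\Big).
\]
Comparing coefficients of $x_1\cdots x_k$ shows that $E[\prod_j\tr(\bA_j\bW)]$ is the sum over $\pi$.
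Now $\bW$ is the product of $\bV$ and an independent $\chi^2_\nu$ variable, whose $k$-th moment is $2^k(\nu/2)_k$.
Replacing this variable by $\Q$ gives~\eqref{eq:moments}.
The last two formulas are the cases $k=1,2$, because $\tr(\bN\bA_1\bA_2)=\vvec(\bZ_1)^\top(\bM\otimes\bSig)\vvec(\bZ_2)$.
\end{proof}

Formula~\eqref{eq:moments} gives every entry of the Kronecker moment $E[\otimes^k\bS]$.
For $\bN=n\bI_p$, the expectation and variance reduce to those of~\cite{abp}.

\subsection{Inverse Elliptical Wishart distribution}

When $\bV$ is invertible, \eqref{eq:new} gives $\bS^{-1}\eqd\Q^{-1}\bSig^{-1/2}\bV^{-1}\bSig^{-1/2}$.
For scalar degrees of freedom, the $k$-th moment of the inverse requires $n>p-1+2k$.
For a matrix $\bN$, a logarithmic factor appears, and the moment can be finite at the threshold.

\begin{proposition}[Smallest eigenvalue and inverse moments]\label{prop:inverse}
Let $\bN\succeq(p-1)\bI_p$ have smallest eigenvalue $n_0$, and let $r=\rank(\bN-n_0\bI_p)$.
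As $\varepsilon\to0$,
\begin{equation}\label{eq:edge}
P(\lambda_{\min}(\bV)\le\varepsilon)\asymp\varepsilon^{(n_0-p+1)/2}\,\log(1/\varepsilon)^{-r/2}.
\end{equation}
If $\bN\ne(p-1)\bI_p$, then $\bS$ is almost surely invertible.
In that case, for real $k>0$, $E[\|\bS^{-1}\|^k]$ is finite if and only if $m_{-k}<\infty$ and
\[
n_0>p-1+2k,\qquad\text{or}\qquad n_0=p-1+2k\ \text{ and }\ r\ge3.
\]
\end{proposition}
\begin{proof}
We compare $\lambda_{\min}(\bV)$ with the power of $\bV$ in a uniformly random direction.
The lower bound uses splitting on hyperplanes.
See Appendix~\ref{app:stat}.
\end{proof}

This also tells us when the original representation is the only possibility.

\begin{corollary}\label{cor:rigid}
Let $\bS$ satisfy statement (ii) of Theorem~\ref{thm:main}.
Suppose that $\bS$ is singular with positive probability, or that $\bu^\top\bN\bu<p-1$ for some $\bu\in\mathcal C_p$.
Then $\bV\eqd\bU\bU^\top$ with $\bU$ uniform on $\mathcal C_{p,n}$, for an integer $n\le p-1$.
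\end{corollary}
\begin{proof}
The only elements of $\mathcal G_p$ other than $\bI_p,\dots,(p-1)\bI_p$ satisfy $\bN\succeq(p-1)\bI_p$ and $\bN\neq(p-1)\bI_p$.
The second assumption excludes them directly, and the first by Proposition~\ref{prop:inverse}.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:concl}

For $p\ge3$, we have found all non-degenerate random covariance matrices whose trace and shape are independent on every subspace.
They admit the Elliptical Wishart representation with a matrix $\bN\in\mathcal G_p$ in place of the sample size.
The resulting models have explicit moments and let the effective sample size depend on the direction.

For non-scalar $\bN$, our construction of $\bV$ goes through the diffusion~\eqref{eq:sde}.
We do not obtain a closed-form density or a finite Bartlett-type sampler.
These two questions, and the joint estimation of $\bN$ and $\bSig$ from data, are left for future work.

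\appendix

\section{Stochastic representation with matrix-valued degrees of freedom}

\subsection{Normalized Wishart distribution}\label{app:nw}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:domain}}]
\textbf{\emph{Step 1: existence.}}
For $\bN=n\bI_p$ with $n$ an integer, \eqref{eq:laplace} reads $|\bI_p+2\bZ|^{-n/2}$.
This is the Laplace transform of $\bX\bX^\top$ for a standard Gaussian $\bX\in\R^{p\times n}$, and $\bX/\|\bX\|_2$ is uniform on $\mathcal C_{p,n}$.

For $\bN\succeq(p-1)\bI_p$, let $\bW_t$ solve~\eqref{eq:sde}.
Fix $\bZ\in\mathcal S_p^+$ and put $\bZ_t=\bZ(\bI_p+2(1-t)\bZ)^{-1}$ on $[0,1]$, so that $\frac{d}{dt}\bZ_t=2\bZ_t^2$.
The process $\tr(\bZ_t\bW_t)$ has drift $2\tr(\bZ_t^2\bW_t)+\tr(\bN\bZ_t)$ and quadratic variation rate $4\tr(\bZ_t^2\bW_t)$.
By It\^o's formula,
\[
\exp\Big(-\tr(\bZ_t\bW_t)+\int_0^t\tr(\bN\bZ_s)\,ds\Big)
\]
is a local martingale.
It is bounded, so its expectation at $t=1$ is $1$.
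Since $\int_0^1\bZ_s\,ds=\frac12\log(\bI_p+2\bZ)$, this is~\eqref{eq:laplace}.

\smallskip
From now on, assume that $\bW\sim\mathcal W(\bN)$ exists, and write $n_j=N_{jj}$.
Steps 2 to 4 prove that
\begin{equation}\label{eq:minors}
\prod_{j=k}^p(n_j-p+j)\ge0,\qquad k=1,\dots,p.
\end{equation}

\textbf{\emph{Step 2: the logarithm of a graded matrix.}}
Let $\bD=\diag(t^{p-1},\dots,t,1)$, with $t\to\infty$.
Fix $\bY\in\mathcal S_p^{++}$ and write $\bY=\bL\bs\Lambda\bL^\top$, with $\bL$ unit lower triangular and $\bs\Lambda=\diag(y_1,\dots,y_p)$.
We claim that
\begin{equation}\label{eq:log}
\log(\bD\bY\bD)-\log(\bD^2)\longrightarrow\log\bs\Lambda .
\end{equation}
Indeed, $\bD\bY\bD=\bC\diag(\bs b)\bC^\top$, where $\bC=\bD\bL\bD^{-1}=\bI_p+O(1/t)$ and $b_j=t^{2(p-j)}y_j$.
For large $t$, the $b_j$ decrease with $j$.
By the Courant--Fischer formula, the $j$-th largest eigenvalue of $\bD\bY\bD$ is $\mu_j=b_j(1+O(1/t))$.
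A corresponding unit eigenvector $\bv_j$ satisfies $\diag(\bs b)\bC^\top\bv_j=\mu_j\bC^{-1}\bv_j$.
The $i$-th coordinate of this equation gives
\[
(b_i-\mu_j)(\bv_j)_i=(b_i+\mu_j)\,O(1/t).
\]
For $i\ne j$, the ratio $b_i/\mu_j$ tends to $0$ or $\infty$, so $(\bv_j)_i=O(1/t)$.
Thus $\bv_j\bv_j^\top=\be_j\be_j^\top+O(1/t)$, where $(\be_j)$ is the canonical basis. Consequently
\[
\log(\bD\bY\bD)=\sum_j\log(\mu_j)\,\bv_j\bv_j^\top=\log(\bD^2)+\log\bs\Lambda+O\Big(\frac{\log t}t\Big).
\]

\textbf{\emph{Step 3: tilting.}}
Let $E_t$ be the expectation under the probability with density $e^{-\tr((\bD^2-\bI_p)\bW)/2}/F_{\bN}(\bD^2)$ with respect to the original one.
For $\bY=\bI_p+2\bZ\in\mathcal S_p^{++}$, \eqref{eq:chi} and~\eqref{eq:log} give
\begin{equation}\label{eq:tilt}
E_t[e^{-\tr(\bZ\bD\bW\bD)}]=\frac{F_{\bN}(\bD\bY\bD)}{F_{\bN}(\bD^2)}\longrightarrow\Phi(\bZ):=\prod_{j=1}^py_j^{-n_j/2}.
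\end{equation}
Let $t$ run over the integers.
The functions on the left are convex in $\bZ$ and converge pointwise on an open convex set, so they are locally uniformly bounded.
Their holomorphic extensions are bounded in modulus by their values at $\operatorname{Re}\bZ$.
By Vitali's theorem, all their derivatives at $\bs0$ converge to those of $\Phi$.

Let $\Delta_k$ be the principal minor with indices $k,\dots,p$.
Let $\partial$ be the gradient on $\mathcal S_p$ for the trace inner product.
Since $\bD\bW\bD\succeq\bs0$,
\[
(\Delta_k(-\partial)\Phi)(\bs0)=\lim_{t\to\infty}E_t[\Delta_k(\bD\bW\bD)]\ge0 .
\]

\textbf{\emph{Step 4: the limiting minors.}}
We combine Shanbhag's use of minors~\cite{shanbhag} with the classical triangular construction of Riesz laws~\cite[Chapter~VII]{fk}.
Each $y_j$ equals $1$ at $\bZ=\bs0$, so $(\Delta_k(-\partial)\Phi)(\bs0)$ is a polynomial in $(n_1,\dots,n_p)$.
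It is therefore enough to compute it when all $n_j>p$.

In that case, let $\bT$ be upper triangular with independent entries $T_{jj}\sim\chi_{n_j-p+j}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i<j$.
Its density is proportional to $e^{-\|\bT\|_2^2/2}\prod_jT_{jj}^{n_j-p+j-1}$.
With $\bs R=\bs\Lambda^{1/2}\bL^\top$, we have $\tr(\bY\bT\bT^\top)=\|\bs R\bT\|_2^2$.
The substitution $\bT\mapsto\bs R\bT$ has Jacobian $\prod_jR_{jj}^{p-j+1}$, and it gives
\[
E[e^{-\tr(\bZ\bT\bT^\top)}]=\prod_jR_{jj}^{-n_j}=\Phi(\bZ).
\]
The polynomial is thus $E[\Delta_k(\bT\bT^\top)]=E[\prod_{j\ge k}T_{jj}^2]=\prod_{j\ge k}(n_j-p+j)$.
This proves~\eqref{eq:minors}.

\textbf{\emph{Step 5: a generic basis.}}
Since $\bH^\top\bW\bH\sim\mathcal W(\bH^\top\bN\bH)$, inequality~\eqref{eq:minors} holds with $n_j=\bh_j^\top\bN\bh_j$ for every $\bH\in\mathcal O_p$.
Suppose that $\bN$ is not an integer multiple of $\bI_p$.
For each integer $m$, the quadratic form of $\bN-m\bI_p$ is nonzero, so it vanishes only on a $\sigma$-null set.
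Hence, for Haar-almost every $\bH$, no $n_j$ is an integer.
All products in~\eqref{eq:minors} are then positive, and the ratio of those for $k=1$ and $k=2$ gives $\bh_1^\top\bN\bh_1>p-1$.
By continuity, $\bN\succeq(p-1)\bI_p$.
\end{proof}

\begin{lemma}\label{lem:two}
For $p=2$, the function $c$ in the proof of Proposition~\ref{prop:dirichlet} is constant.
\end{lemma}
\begin{proof}
Write $\bu=(\cos\theta,\sin\theta)^\top$ and $w=e^{2i\theta}$.
Each moment $M_k=E[(\bu^\top\bV\bu)^k]$ is a Laurent polynomial in $w$, and
\begin{equation}\label{eq:poch}
(a)_k=M_k\,(c)_k .
\end{equation}
The cases $k=1,2$ give $c=(M_1-M_2)/(M_2-M_1^2)$ and $a=cM_1$.
So $a$ and $c$ are rational functions of $w$, and~\eqref{eq:poch} is an identity of rational functions.

Suppose that $c$ is not constant.
It then has a pole of some order $q\ge1$ on the Riemann sphere.
Choose a local coordinate $\zeta$ at this pole such that $c=-\zeta^{-q}$.
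For large real $x$, let $w_x$ be the point where $\zeta=x^{-1/q}$, and put $\alpha(x)=-a(w_x)$.
Then $c(w_x)=-x$, and $w_x\notin\{0,\infty\}$, so every $M_k(w_x)$ is finite.
For a large integer $j$, \eqref{eq:poch} with $k=j+1$ gives $(a(w_j))_{j+1}=0$. That is,
\[
\alpha(j)\in\{0,1,\dots,j\}.
\]
Since $a$ is meromorphic in $\zeta$, there is a convergent expansion $\alpha(x)=\sum_{l\ge l_0}\alpha_lx^{-l/q}$.
The bound $|\alpha(j)|\le j$ lets us take $l_0=-q$.
Hence $\alpha'(x)$ tends to $\lambda=\lim_j\alpha(j)/j\in[0,1]$.
The integers $\alpha(j+1)-\alpha(j)$ converge to $\lambda$.
So $\lambda\in\{0,1\}$, and $\alpha(j)-\lambda j$ is constant for large $j$.

If $\lambda=0$, then $a$ takes one non-positive value at infinitely many points.
If $\lambda=1$, the same holds for $c-a$, because $(c-a)(w_j)=\alpha(j)-j$.
One of the rational functions $a$ and $c-a$ is therefore a non-positive constant.
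This is impossible, as both are positive on $|w|=1$.
\end{proof}

\subsection{Independence of size and shape}\label{app:split}

The next lemma is known~\cite{dr,fabius}.
For completeness, we prove it by W.~E.~Johnson's argument~\cite{zabell}.

\begin{lemma}\label{lem:neutral}
Let $p\ge3$, and let $\bs\delta\in(0,1)^p$ be random with $\sum_j\delta_j=1$.
Suppose that, for each $j$, $\delta_j$ is independent of $(\delta_i/(1-\delta_j))_{i\ne j}$.
Then $\bs\delta$ is constant or Dirichlet.
\end{lemma}
\begin{proof}
For a multi-index $\bk$ with sum $m$, let $\mathcal M(\bk)=E[\prod_i\delta_i^{k_i}]>0$.
By independence, $\mathcal M(\bk)$ is $E[\delta_j^{k_j}(1-\delta_j)^{m-k_j}]$ times a factor that does not involve $k_j$.
Hence, for some positive functions $f_j$,
\begin{equation}\label{eq:johnson}
\frac{\mathcal M(\bk+\be_j)}{\mathcal M(\bk)}=f_j(k_j,m),\qquad\sum_jf_j(k_j,m)=1 .
\end{equation}
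Let $i,j,l$ be distinct and $0\le x<m$.
Compare the sums in~\eqref{eq:johnson} for the multi-indices $(x+1)\be_i+(m-x-1)\be_l$ and $x\be_i+\be_j+(m-x-1)\be_l$. This gives
\[
f_i(x+1,m)-f_i(x,m)=f_j(1,m)-f_j(0,m).
\]
So $f_i(x,m)=f_i(0,m)+b_mx$ for $m\ge1$, with $b_m$ independent of $i$.

Next, take $\bk=x\be_i+(m-x)\be_l$ with $0\le x\le m$, and compute $\mathcal M(\bk+\be_i+\be_j)/\mathcal M(\bk)$ in two ways:
\[
f_i(x,m)f_j(0,m+1)=f_j(0,m)f_i(x,m+1).
\]
So $f_i(x,m+1)=\rho_mf_i(x,m)$, with $\rho_m>0$ independent of $i$ and $x$.
In particular, $b_{m+1}=\rho_mb_m$ for $m\ge1$.

With $\mu_i=E[\delta_i]$ and $\tau=b_1/\rho_0$, we obtain $f_i(x,m)=\rho_0\cdots\rho_{m-1}(\mu_i+\tau x)$.
By~\eqref{eq:johnson}, $\rho_0\cdots\rho_{m-1}(1+\tau m)=1$ for all $m$.
Thus $\tau\ge0$ and $f_i(x,m)=(\mu_i+\tau x)/(1+\tau m)$.
If $\tau=0$, the moments of $\bs\delta$ are those of the constant $\bs\mu$.
If $\tau>0$, they are those of $\Dir(\bs\mu/\tau)$, by~\eqref{eq:dirmom}.
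Moments determine a compactly supported law.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:split}}]
Splitting on $\R^p$ means that $\Q=\tr(\bS_0)$ and $\bV=\bS_0/\Q$ are independent.
It remains to show that $\bV$ has Dirichlet powers in every basis.

\textbf{\emph{Step 1: removing the scale.}}
Let $\bu\in\mathcal U$, and let $T\in(0,1)$ and $\bTh$ be the size and shape of $\bV$ on $\bu^\perp$.
Let $g$ be bounded and measurable with $E[g(\bTh)]=0$, and put $\psi(z)=E[T^zg(\bTh)]$.
This function is continuous for $\operatorname{Re}z\ge0$ and holomorphic for $\operatorname{Re}z>0$.
Since $\Q T$ is independent of $\bTh$, and $\Q$ of $(T,\bTh)$,
\[
0=E[(\Q T)^{is}g(\bTh)]=E[\Q^{is}]\,\psi(is),\qquad s\in\R .
\]
Now $E[\Q^{is}]\ne0$ for small $s$, so $\psi$ vanishes on a segment of the imaginary axis.
By Schwarz reflection and the identity theorem, $\psi\equiv0$.
Thus $E[T^mg(\bTh)]=0$ for all integers $m\ge0$.
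Polynomials are dense in $C([0,1])$, so $T$ and $\bTh$ are independent.

\textbf{\emph{Step 2: all hyperplanes.}}
For $\bu\in\R^p$, let $\bs\Pi=\|\bu\|_2^2\bI_p-\bu\bu^\top$, $\bY=\bs\Pi\bV\bs\Pi$ and $T=\tr(\bY)$.
For unit $\bu$, the matrix $\bV$ splits on $\bu^\perp$ exactly when $T$ and $\bY/T$ are independent.
We claim that this is equivalent to the identities
\begin{equation}\label{eq:poly}
E[T^m\phi(\bY)]\,E[T^k]=E[T^{m+k}]\,E[\phi(\bY)],
\end{equation}
for all integers $m,k\ge0$ and all monomials $\phi$ of degree $k$ in the matrix entries.

Independence gives~\eqref{eq:poly} because $\phi(\bY)=T^k\phi(\bY/T)$.
Conversely, with $\gamma=E[\phi(\bY)]/E[T^k]$, \eqref{eq:poly} says that $E[T^{m+k}(\phi(\bY/T)-\gamma)]=0$ for all $m$.
As $0<T<1$, this forces $E[\phi(\bY/T)\mid T]=\gamma$.
All conditional moments of the bounded matrix $\bY/T$ are then constant, which proves the claim.

Both sides of~\eqref{eq:poly} are homogeneous polynomials in $\bu$ of degree $4(m+2k)$.
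They agree on $\mathcal U$ by Step~1, hence everywhere.
So $\bV$ splits on every hyperplane.

\textbf{\emph{Step 3: Dirichlet powers.}}
Let $\bs\delta=\bd_{\bH}(\bV)$.
The size of $\bV$ on $\bh_j^\perp$ is $1-\delta_j$, and the $\delta_i/(1-\delta_j)$, $i\ne j$, are the diagonal entries of its shape.
By Lemma~\ref{lem:neutral}, $\bs\delta$ is constant or Dirichlet.

Suppose that it is constant in some basis, so that $\bu^\top\bV\bu$ is constant for some $\bu\in\mathcal C_p$.
The powers are then constant in every basis containing $\bu$.
So the power is constant in every direction orthogonal to $\bu$.
Any $\bv\in\mathcal C_p$ is orthogonal to such a direction, since $p\ge3$, and the same argument shows that $\bv^\top\bV\bv$ is constant.
Then $\bV$ is constant, contrary to non-degeneracy.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
The perturbations are of the kind used for the sharp Cram\'er--Wold theorem in~\cite{cfr}.

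\textbf{\emph{Point 1.}}
Let $q\ne0$ be a homogeneous polynomial vanishing on $\mathcal U$.
Let $\mathcal S_p^0$ be the space of traceless symmetric matrices, and let $\bZ^0$ denote the traceless part of $\bZ$.
Consider the semialgebraic cone $\mathcal Z\subset\mathcal S_p^0$ of matrices having a unit eigenvector $\bu$ with $q(\bu)=0$.
Such vectors form a set of dimension at most $p-2$.
The traceless matrices with a given eigenvector form a space of dimension $p(p-1)/2$.
Therefore
\[
\dim\mathcal Z\le p-2+\frac{p(p-1)}2=\dim\mathcal S_p^0-1 .
\]
A semialgebraic set has the same dimension as its Zariski closure~\cite[Section~2.8]{bcr}.
So some nonzero polynomial on $\mathcal S_p^0$ vanishes on $\mathcal Z$, and it can be taken homogeneous because $\mathcal Z$ is a cone.
Multiply it by the discriminant of the characteristic polynomial, and call the product $R$.
Then $R$ is nonzero and homogeneous, of degree $\ell\ge6$.
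Moreover, $R(\bZ^0)=0$ whenever the range of $\bZ$ lies in some $\bu^\perp$ with $\bu\in\mathcal U$, or in a subspace of dimension at most $p-2$.
Indeed, $\bu$ is an eigenvector in the first case, and there is a repeated eigenvalue in the second.

The Wishart density with $p+1$ degrees of freedom depends only on the trace.
So $\NW((p+1)\bI_p)$ is uniform on $\mathcal T=\{\bV\in\mathcal S_p^{++}:\tr(\bV)=1\}$.
Take a nonzero smooth real function $\varphi$ with compact support in $\mathcal T$, and let $g=R(\partial)\varphi$, where $\partial$ is the gradient along $\mathcal T$.
Integration by parts gives
\begin{equation}\label{eq:fourier}
\int_{\mathcal T}e^{i\tr(\bZ\bV)}g(\bV)\,d\bV=(-i)^\ell R(\bZ^0)\int_{\mathcal T}e^{i\tr(\bZ\bV)}\varphi(\bV)\,d\bV .
\end{equation}
Thus $g\ne0$, and $g$ is orthogonal to all polynomials of degree at most $2$.
For small $\varepsilon>0$, adding $\varepsilon g$ to the uniform density gives the density of a random matrix $\bV'$.

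Let $\bS=\Q\bV'$, with $\Q$ an independent chi-squared variable.
It splits on $\R^p$ by construction.
By~\eqref{eq:fourier}, the perturbation does not change the law of $\bB^\top\bS\bB$ for any other listed subspace, so $\bS$ splits there too.
If (ii) held, then $\bV'\sim\NW(\bN)$.
The first two moments would give $\bN=(p+1)\bI_p$, contradicting $g\ne0$.

\textbf{\emph{Point 2.}}
Let $\bW\sim\mathcal W((p+1)\bI_p)$, whose density is positive and continuous on $\mathcal S_p^{++}$.
Add to this density $\varepsilon\det(\partial)\varphi$, where $\varphi\ne0$ is smooth with compact support in $\mathcal S_p^{++}$, $\partial$ is the gradient on $\mathcal S_p$, and $\varepsilon>0$ is small.
The Fourier transform of the perturbation is not identically zero, but it vanishes at every singular $\bZ$.
We obtain a random matrix $\bS$ whose law differs from that of $\bW$, with $\bB^\top\bS\bB\eqd\bB^\top\bW\bB$ for every proper subspace.
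In particular, $\bS$ splits on these subspaces.

Suppose that (ii) holds.
By Proposition~\ref{prop:nw}, the shapes on hyperplanes give $\bN=(p+1)\bI_p$.
Then $S_{11}\eqd W_{11}$ yields $E[\Q^{is}]E[V_{11}^{is}]=E[\tr(\bW)^{is}]E[V_{11}^{is}]$ for all real $s$.
The factor $E[V_{11}^{is}]$ is a ratio of Gamma functions and never vanishes.
Hence $\Q\eqd\tr(\bW)$ and $\bS\eqd\bW$, a contradiction.
\end{proof}

\section{Statistical properties}\label{app:stat}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:inverse}}]
\textbf{\emph{Step 1: a random direction.}}
Let $J(\varepsilon)=\int P(\bu^\top\bV\bu\le\varepsilon)\,\sigma(d\bu)$.
The variable $\bu^\top\bV\bu$ is Beta with parameters $\bu^\top\bN\bu/2$ and $(\nu-\bu^\top\bN\bu)/2$, both in $[1/2,\nu/2]$.
Hence
\begin{equation}\label{eq:small}
P(\bu^\top\bV\bu\le\varepsilon)\asymp\varepsilon^{\bu^\top\bN\bu/2},\qquad0<\varepsilon\le1/2,
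\end{equation}
with constants that depend only on an upper bound for $\nu$.
If $r\ge1$, then $\bu^\top\bN\bu-n_0$ is comparable to the squared norm of the projection of $\bu$ onto the range of $\bN-n_0\bI_p$.
Under $\sigma$, this squared norm is $\Be(r/2,(p-r)/2)$, whose Laplace transform at $s\to\infty$ is of order $s^{-r/2}$.
Therefore, for $r\ge1$ and trivially for $r=0$,
\begin{equation}\label{eq:J}
J(\varepsilon)\asymp\varepsilon^{n_0/2}\log(1/\varepsilon)^{-r/2}.
\end{equation}

\textbf{\emph{Step 2: upper bound.}}
Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $\bV$.
Let $\bv$ be a unit eigenvector for $\lambda_1$, and put $\xi(\bu)=1-(\bu^\top\bv)^2$.
Since $\|\bV\|\le1$,
\begin{equation}\label{eq:cap}
\lambda_2\,\xi(\bu)\le\bu^\top\bV\bu\le\lambda_1+\xi(\bu).
\end{equation}
Under $\sigma$, $\xi$ is $\Be((p-1)/2,1/2)$, so $\sigma(\xi\le x)\asymp x^{(p-1)/2}$ for $0<x\le1$.
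The right-hand inequality in~\eqref{eq:cap} and Fubini's theorem give
\begin{equation}\label{eq:upper}
P(\lambda_1\le\varepsilon)\le C_p\,\varepsilon^{-(p-1)/2}J(2\varepsilon).
\end{equation}

\textbf{\emph{Step 3: lower bound.}}
Let $\bTh_{\bu}$ be the shape of $\bV$ on $\bu^\perp$.
For $p\ge3$, it follows $\NW(\bB^\top\bN\bB)$, where $\bB^\top\bN\bB\succeq(p-1)\bI_{p-1}$ has trace at most $\nu$.
Applying~\eqref{eq:small} and~\eqref{eq:upper} in dimension $p-1$ gives $P(\lambda_{\min}(\bTh_{\bu})\le\eta)\le C\eta^{1/2}$ for $\eta\le1/4$, uniformly in $\bu$.
Fix $\eta>0$ such that $P(\bTh_{\bu}\succeq\eta\bI_{p-1})\ge1/2$ for all $\bu$.
For $p=2$, we have $\bTh_{\bu}=1$ and take $\eta=1$.

For $\varepsilon\le\eta/2$, consider the event $\mathcal A_{\bu}=\{\bu^\top\bV\bu\le\varepsilon,\ \bTh_{\bu}\succeq\eta\bI_{p-1}\}$.
Since $\bV$ splits on $\bu^\perp$, we have $P(\mathcal A_{\bu})\ge\frac12P(\bu^\top\bV\bu\le\varepsilon)$.
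On $\mathcal A_{\bu}$, we have $\lambda_1\le\varepsilon$, and $\lambda_2\ge(1-\varepsilon)\eta\ge\eta/2$ by interlacing.
Then $\xi(\bu)\le2\varepsilon/\eta$ by~\eqref{eq:cap}.
Integrating over $\bu$ yields
\[
\tfrac12J(\varepsilon)\le C_p\,(2\varepsilon/\eta)^{(p-1)/2}P(\lambda_1\le\varepsilon).
\]
Together with~\eqref{eq:J} and~\eqref{eq:upper}, this proves~\eqref{eq:edge}.

\textbf{\emph{Step 4: the inverse.}}
If $\bN\ne(p-1)\bI_p$, the right-hand side of~\eqref{eq:edge} tends to $0$, so $\lambda_1>0$ almost surely.
The norm $\|\bS^{-1}\|$ is comparable to $(\Q\lambda_1)^{-1}$, and $\Q$ is independent of $\lambda_1$.
Its $k$-th moment is therefore finite exactly when $m_{-k}$ and $E[\lambda_1^{-k}]$ are both finite.
By~\eqref{eq:edge}, the latter is finite exactly when
\[
\int_0^{1/2}\varepsilon^{(n_0-p+1)/2-k-1}\log(1/\varepsilon)^{-r/2}\,d\varepsilon<\infty,
\]
that is, when $n_0>p-1+2k$, or when $n_0=p-1+2k$ and $r\ge3$.
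\end{proof}

\end{document}
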